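# The Optimal Ensemble Size for Localized Non-linear Filtering under Decay of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-linear filtering on a $d$-dimensional lattice when the model is available only through an ensemble of simulations. Each observation is a bounded function of one coordinate plus independent Gaussian noise. Correlations are assumed to decay exponentially under all coordinatewise reweightings of the forecast distribution. To estimate a posterior expectation at one site with root mean squared error $\varepsilon$, local importance sampling needs $\exp(c\log^d(1/\varepsilon))$ members in the worst case. We show that for $d\ge2$ the minimax ensemble size, over lattices of all sizes, is $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$. It is attained, in time polynomial in the ensemble size, by a moment matching rule lying between the ensemble Kalman filter and the particle filter.

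The same size is optimal uniformly in time, among filters that use the dynamics as a black box, in two settings. If the decay holds in space and time, it is attained by reweighting a freely running ensemble. If the decay holds in space, the dynamics are bounded and Lipschitz with additive Gaussian noise, and every site is observed accurately enough, it is attained by a cycled filter without resampling. We do not bound the running time of this last filter.

## 1 Introduction

A state space model consists of a hidden Markov chain and a sequence of noisy measurements of it,

$$X_t=f_t(X_{t-1},U_t),\qquad (Y_t\mid X_t=x)\sim g_t(\cdot\,;x),\tag{1}$$

where the $U_t$ are independent. Filtering asks for the law of $X_t$ given $Y_1^t=(Y_1,\dots,Y_t)$, and tracking asks for its mean. In geophysical applications $X_t$ has one coordinate for each of $p$ grid points, and $f_t$ is a large computer program. The scarce resource is the number $n$ of times this program can be run at each step. Its outputs form the ensemble.

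The ensemble Kalman filter (EnKF, [10]) copes with large $p$ by updating each coordinate from nearby observations only, but its linear update is biased for non-Gaussian forecasts. The particle filter (PF) is consistent, but collapses unless $n$ is exponentially large [4]. Lei and Bickel [17] sought a filter that is at once consistent, stable and localizable. Their non-linear ensemble adjustment filter (NLEAF) reads the Kalman update as a regression on simulated observations and matches $S$ posterior moments. They treat $S\le2$, localize the case $S=1$, and prove consistency of the mean for one step in fixed dimension. Two quantitative questions remain: how many moments should be matched in a large system, and how many members does this take?

The benchmark is the block particle filter of Rebeschini and van Handel [19]. For weakly interacting models with likelihoods bounded above and below, its error at the center of a block of radius $r$ is of order $e^{-cr}+e^{Cr^d}/\sqrt n$, uniformly in $p$ and $t$. Writing

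$$L=\log(1/\varepsilon),$$

this gives accuracy $\varepsilon$ with $\exp(CL^d)$ members. They remark that a loss against the Monte Carlo rate is probably unavoidable. Other guarantees concern localized Kalman updates [2, 7], or the convergence of non-linear transport filters [20] to their own mean field limits [14]. Localized diffusion models [12] have dimension-free error bounds, obtained by solving a nonparametric problem in each window.

This paper determines the required ensemble size up to a constant in the exponent, for Gaussian observation noise, bounded observation functions and exponential decay of conditional correlations. The answer is summarized in Table 1. It suffices to match $O(L)$ orders of moments, and the ensemble need only be polynomial in the number of such moments in a window. No method achieves a size polynomial in $1/\varepsilon$ when $d\ge2$.

Table 1: Ensemble size for accuracy $\varepsilon$ under (A0) and (A1) below, for $d\ge2$.

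| method | ensemble size |
|---|---|
| local importance sampling | at least $\exp(cL^d)$ |
| any method | at least $\exp(cL\log L)$ |
| polynomial weights (Section 3) | at most $\exp(CL\log L)$ |

The main new idea is to localize at two scales. Importance sampling in very small windows determines the forecast density in the full window up to a factor of two. One linear correction, which matches moments, then makes the error exponentially small.

Several ingredients are borrowed. Lemma 6 adapts the monotonicity of a Rayleigh quotient along the heat flow, due to Klartag and Putterman [15]. A related quotient is used in [16] to compare laws with matching moments, and polynomial approximation under dependent measures is studied in [5, 6]. Moment matching weights are familiar as calibration estimators [8], and products of truncated conditionals go back to [21]. A similar count of low degree monomials gives the $\log\log$ exponent in [18].

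Section 2 states the assumptions. Section 3 presents the algorithms and theorems, and Section 4 gives examples. The proofs are in Appendix A.

## 2 Background of localized ensemble filtering

### 2.1 A single time step

Let $\Lambda$ be a set of $p$ sites with an integer valued distance $|u-v|$. We assume that the ball $N(j,r)$ of radius $r$ about $j$ has at most $(2r+1)^d$ sites. Subsets of $\mathbb Z^d$ and discrete tori, with the maximum distance, are examples. The forecast $X=(X(v))_{v\in\Lambda}$ has an unknown law $\mu$ on a product of Polish spaces.

**(A0)** For $v$ in an arbitrary set $O\subseteq\Lambda$ we observe $Y(v)=h_v(X(v))+e(v)$. The functions $h_v$ are known, $|h_v|\le B$, and the $e(v)$ are independent standard normal variables, independent of $X$.

The ensemble $x^{(1)},x^{(2)},\dots$ is an i.i.d. sample from $\mu$, independent of $(X,Y)$. For a site $j$ and a function $|\psi|\le1$ we want to estimate

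$$\pi_j\psi=E[\psi(X(j))\mid Y].$$

The root mean squared error (RMSE) of an estimate is its $L^2$ distance from $\pi_j\psi$. The average is over $Y$, the ensemble and any further randomization.

### 2.2 Decay of correlations and localization

A *tilt* of $\mu$ is a probability measure proportional to $\exp\{\sum_v\phi_v(x(v))\}\mu(dx)$, with bounded measurable $\phi_v$. Every posterior under (A0) is a tilt. We give the premise of localization the following form.

**(A1)** Under every tilt of $\mu$, for all sites $u,v$ and all $|\psi|,|\psi'|\le1$,

$$|\operatorname{Cov}(\psi(X(u)),\psi'(X(v)))|\le Ke^{-\beta|u-v|}.$$

No density, smoothness or Markov property is required, and (A1) passes to marginals. We fix $B,K\ge1$ and $\beta>0$. Unless stated otherwise, positive constants $c,C$ depend only on $(d,B,K,\beta)$.

Let $N=O\cap N(j,r)$. Multiply the log-likelihood of the observations outside $N$ by a parameter in $[0,1]$. The derivative of the posterior expectation in this parameter is a sum of covariances. The term for site $u$ is at most $Ke^{-\beta|u-j|}(B|Y(u)|+B^2)$ in absolute value. Hence

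$$\big\|\pi_j\psi-E[\psi(X(j))\mid Y(N)]\big\|_{L^2}\le Ce^{-\beta r/2}.\tag{2}$$

A radius of order $L$ is therefore enough. With $g$ the standard normal density, the local importance sampling estimate used by the NLEAF is

$$\frac{\sum_i w_i\psi(x^{(i)}(j))}{\sum_i w_i},\qquad w_i=\prod_{v\in N}g\big(Y(v)-h_v(x^{(i)}(v))\big).\tag{3}$$

Its weakness is that the window contains of order $L^d$ observations, so the weights collapse inside the window.

## 3 Filtering with polynomial weights

### 3.1 A regression perspective on importance weights

Put $V=|N|$ and $H=(h_v(X(v)))_{v\in N}$. We assume $V\ge1$, since otherwise equal weights suffice. Split the observation noise into two independent halves:

$$\xi=H+\mathcal N(0,I/2),\qquad Y(N)=\xi+\mathcal N(0,I/2).$$

Let $\gamma$ be the $\mathcal N(0,I/2)$ density in any dimension. Write $\rho(\xi)$, $\rho_Y(y)$ and $\rho(\xi\mid y)$ for the marginal and conditional densities.

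The exact importance weight of a simulated $\xi$ is $\gamma(y-\xi)/\rho_Y(y)$. Consider its least squares regression on the polynomials in $\xi$ of degree at most $S$. This is the polynomial weight that turns the forecast moments of $\xi$, up to order $S$, into its posterior moments. For $S=1$ and a Gaussian linear model it reproduces the Kalman mean. As $S\to\infty$ it returns to importance sampling.

At first sight this is circular, because the regression requires the posterior moments. However, the moments need not be computed under $\rho$. Any *pilot* density within a factor of two of $\rho$ will do, because the ensemble corrects the rest.

To build a pilot, order the sites of $N$. The chain rule gives

$$\rho(\xi)=\prod_{v\in N}\frac{E\prod_{u\le v}\gamma(\xi_u-H_u)}{E\prod_{u<v}\gamma(\xi_u-H_u)},\tag{4}$$

$$\rho(\xi\mid y)=\prod_{v\in N}\gamma(y_v-\xi_v)\,\frac{E\big[\prod_{u\le v}\gamma(\xi_u-H_u)\prod_{u>v}g(y_u-H_u)\big]}{E\big[\prod_{u<v}\gamma(\xi_u-H_u)\prod_{u\ge v}g(y_u-H_u)\big]}.\tag{5}$$

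In the factor for $v$, keep only the sites with $|u-v|\le r_0$, and replace $E$ by an ensemble average. Call the results $q(\xi)$ and $q(\xi\mid y)$. Since $\gamma*\gamma=g$, each factor is still a probability density in $\xi_v$, namely a finite mixture of normals. Both pilots can therefore be evaluated and sampled one coordinate at a time.

### 3.2 The algorithm and its ensemble size

For a constant $C_0$ and an ensemble of size $2n$, set

$$r=S=\lceil C_0L\rceil,\qquad r_0=\lceil\log^2L\rceil,\qquad R=L^{2/3},\qquad\lambda=n^{-1/8}.$$

Let $\mathcal B=[-R,R]^N$. Let $\Phi(\xi)$ be the vector with entries $\mathbf 1_{\mathcal B}(\xi)(\xi/R)^\alpha$, over multi-indices with $|\alpha|\le S$. Its length is

$$M=\binom{V+S}{S}\le(V+1)^S=\exp(O(L\log L)).$$

**The polynomial weight update at site $j$**

1. Build $q(\cdot)$ and $q(\cdot\mid y)$ from the members $n+1,\dots,2n$, where $y=Y(N)$.

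2. Draw $\zeta^{(1)},\dots,\zeta^{(n)}$ from $q(\cdot)$ and $\tilde\zeta^{(1)},\dots,\tilde\zeta^{(n)}$ from $q(\cdot\mid y)$, and compute
$$\hat G=\frac1n\sum_l\Phi(\zeta^{(l)})\Phi(\zeta^{(l)})^T,\qquad \hat b=\frac1n\sum_l\Phi(\tilde\zeta^{(l)})\frac{\gamma(y-\tilde\zeta^{(l)})\,q(\tilde\zeta^{(l)})}{q(\tilde\zeta^{(l)}\mid y)}.$$

3. For $i\le n$, simulate $\xi^{(i)}$ from $x^{(i)}$ and put $w_i=\Phi(\xi^{(i)})^T(\hat G+\lambda I)^{-1}\hat b$.

4. Return $\sum_iw_i\psi(x^{(i)}(j))/\sum_iw_i$, truncated to $[-1,1]$. Return $0$ if the denominator vanishes.

The weights may be negative, and they do not depend on $\psi$. Step 2 uses no model runs. Below, an operation means an arithmetic step, an evaluation of the exponential, or a uniform or normal draw.

**Theorem 1.** *There are $C_0,C_1,\varepsilon_0>0$, depending only on $(d,B,K,\beta)$, with the following property. Assume (A0) and (A1), and let $\varepsilon\le\varepsilon_0$ and*

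$$n\ge\exp(C_1L\log L).\tag{6}$$

*Then for every site $j$ and every $|\psi|\le1$, the polynomial weight update has RMSE at most $\varepsilon$. It uses $O(n^3)$ operations per site.*

The next result shows that (6) is sharp up to the constant $C_1$, and that (3) is far from optimal.

**Theorem 2.** *Let $d\ge2$ and let $\varepsilon$ be small enough. Consider states in $\{-1,1\}^\Lambda$, with every site observed and $h_v(x)=\psi(x)=x$.*

*(a) There are a cube $\Lambda\subset\mathbb Z^d$ of side $O(L)$ and a site $j$ such that every estimate of $\pi_j\psi$ from at most $\exp(\frac13L\log L)$ members has RMSE at least $\varepsilon^{4/5}$ for some $\mu$ satisfying (A1).*

*(b) If (3), with some radius $r$ and $n$ members, has RMSE at most $\varepsilon$ for all $\Lambda$, $j$ and $\mu$ satisfying (A1), then $n\ge\exp(cL^d)$.*

Solving for $\varepsilon$ gives the rate of convergence.

**Corollary 3.** *For $d\ge2$ and large $n$, the minimax RMSE over all models satisfying (A0) and (A1) lies between $n^{-C/\log\log n}$ and $n^{-c/\log\log n}$. The worst case RMSE of (3) is at least $\exp(-C(\log n)^{1/d})$, for every choice of radius.*

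### 3.3 Tracking uniformly in time

Return to model (1). A filter is *black-box with $n$ runs* if it learns about each $f_t$ only by running it at most $n$ times, from states of its choice, with fresh unobserved noise. It may otherwise use any amount of memory and computation. The EnKF, the bootstrap PF, the block particle filter and the NLEAF are all of this kind.

Give $\Lambda\times\{1,\dots,t\}$ the maximum of the distances in space and time.

**Theorem 4.** *Suppose that (A0) holds at each time, with noise independent across times. Suppose also that the law of $(X_1,\dots,X_t)$ satisfies (A1) with constants independent of $t$. Take the constants of Theorem 1 for dimension $d+1$, let $\varepsilon$ be small enough and let $n$ satisfy (6).*

*Run $2n$ independent trajectories of the model, and apply the polynomial weight update in windows of space and time. Then the estimate of $E[\psi(X_t(j))\mid Y_1^t]$ has RMSE at most $\varepsilon$ for all $t$, $j$ and $|\psi|\le1$. Each step takes $2n$ model runs and $O(pn^3)$ operations, and only the last $r+1$ time slices are stored.*

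*If $d\ge2$, no black-box filter with at most $\exp(\frac13L\log L)$ runs has this accuracy for all such models.*

The first assertion is Theorem 1 on $\Lambda\times\{1,\dots,t\}$. For the second, fix any $t$. Let $f_t$ ignore its input and return a draw from a law of Theorem 2(a), and let the states at other times be independent and uniform. The runs of $f_t$ are then an i.i.d. ensemble, and nothing else apart from $Y_t$ carries information on that law. So Theorem 2(a) applies.

### 3.4 Generating the updated ensemble

The filter of Theorem 4 does not feed the observations back into the ensemble, and it needs the unconditioned process to mix. We now give a cycled filter that produces whole state vectors and allows strong coupling. Consider the model

$$Z_t=f_t(X_{t-1},U_t)\in[-B,B]^\Lambda,\qquad X_t=Z_t+e_t',\qquad Y_t=X_t+\sigma e_t,\tag{7}$$

where $e_t,e_t'$ are independent $\mathcal N(0,I)$ vectors. We assume:

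**(A2)** For some $\Gamma\ge1$, $E|f_t(x,U_t)-f_t(x',U_t)|^2\le\Gamma^2|x-x'|^2$ for all $t,x,x'$.

**(A3)** For every $t$, the law $\mu_t$ of $Z_t$ given $Y_1^{t-1}$ almost surely satisfies (A1).

For a bounded vector $Z$ with law $\nu$ and an independent Brownian motion $W$, put $\eta_s=sZ+W_s$ and $m^\nu_s(y)=E[Z\mid\eta_s=y]$. By the innovation theorem, $\eta$ is a Markov process satisfying

$$d\eta_s=m_s^\nu(\eta_s)\,ds+d\bar W_s\tag{8}$$

for a Brownian motion $\bar W$. Take $\nu=\mu_t$ and $s_0=1/(1+\sigma^2)$. Then $(\eta_1,\eta_{s_0}/s_0)$ has the law of $(X_t,Y_t)$ given $Y_1^{t-1}$. Solving (8) from $\eta_{s_0}=s_0Y_t$ up to $s=1$ therefore samples the filter distribution $\pi_t$.

This representation underlies score based filters [3] and localized diffusion models [12]. It involves conditional means only, and these can be pieced together from different windows as in the first order NLEAF. For each window $N(j,r)$ we fix in advance a finite list $\mathcal D_j$ of laws satisfying (A1). The list has one representative for each value of a rounded vector of moments, as specified in Appendix A.4. For $\nu\in\mathcal D_j$, the coordinate $m^\nu_{s,j}$ reads only the sites in that window.

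**The cycled filter**

Start with $n$ independent draws from the law of $X_0$. At time $t$:

1. Run the model to get $z^{(i)}=f_t(x_{t-1}^{(i)},u^{(i)})$. Draw $s_i$ uniformly from $[s_0,1]$, and draw $\eta^{(i)}\sim\mathcal N(s_iz^{(i)},s_iI)$.

2. For each $j$, choose $\nu_j\in\mathcal D_j$ to minimize $\sum_i\big(z^{(i)}(j)-m^{\nu_j}_{s_i,j}(\eta^{(i)})\big)^2$. Put $\hat m_s=(m^{\nu_j}_{s,j})_{j\in\Lambda}$.

3. Solve $n$ independent copies of (8) with drift $\hat m$, from $\eta_{s_0}=s_0Y_t$. Their values at $s=1$ are the updated members $x_t^{(i)}$.

Given $\hat m$ and $Y_t$, the updated members are i.i.d. Call their law $\hat\pi_t$, and write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 5.** *Assume (7), (A2), (A3) and $0<\sigma\le c/\Gamma$. For suitable $C_0,C_1,\varepsilon_0$, depending only on $(d,B,K,\beta)$, the conditions $\varepsilon\le\varepsilon_0$ and (6) imply*

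$$\sup_{t\ge1}\ \frac1p\,E\,\mathcal W_2^2(\hat\pi_t,\pi_t)\le\varepsilon^2.$$

*If $d\ge2$ and $\varepsilon$ is small enough, depending also on $\sigma$, no black-box filter with at most $\exp(\frac13L\log L)$ runs satisfies this bound for all such models.*

Step 2 is an exhaustive search and step 3 is taken to be exact. Theorem 5 is thus a statement about model runs, and not about running time.

## 4 Examples

### 4.1 Gibbs fields and weakly interacting dynamics

Let $\mu$ have density proportional to $\exp\sum_A\Psi_A(x(A))$ with respect to a product measure, where

$$\sup_u\sum_{A\ni u}(|A|-1)\,e^{\beta\operatorname{diam}A}\operatorname{osc}\Psi_A\le\tfrac12 .$$

Single site terms do not enter this condition, so it holds for every tilt. Dobrushin's criterion and the associated covariance estimate [11, Chapter 8] give (A1) with $K=2$.

In particular, suppose $X_0$ is fixed and the transition density is a product of finite range factors, each close enough to one. These are the dynamics treated in [19]. The path law has the above form, so Theorem 4 applies to any observations satisfying (A0).

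Condition (A1) is not confined to weak interactions. In a ferromagnetic Ising model, covariances under arbitrary external fields are nonnegative and at most the zero field correlations [9]. For the nearest neighbor model on $\mathbb Z^d$ these decay exponentially at every temperature above the critical one [1]. So (A1) holds throughout that range.

### 4.2 Strongly interacting dynamics

In (7), let $X_0$ be fixed. Given $X_{t-1}=x$, let the $Z_t(v)$ be independent with densities $\exp\ell_v(z,x)$ on $[-1,1]$. Suppose that $\ell_v$ is smooth in $x$ and depends only on sites within a fixed distance of $v$. Suppose also that $\ell_v$ and its first two $x$-derivatives are bounded uniformly in $v$. The bounds may be arbitrarily large, and constants in this subsection depend on them. The quantile coupling gives (A2).

We claim that (A3) holds with $K=2$ and $\beta=1$ for all small $\sigma$, independently of $p$. Use the submultiplicative norm $\|A\|_*=\max_u\sum_v|A_{uv}|e^{|u-v|}$. We show by induction that the covariances in (A1) for $\mu_t$ are dominated entrywise by a symmetric matrix $A_t$ with $\|A_t\|_*\le2$. For $t=1$, take $A_1=I$.

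Under a tilt of $\mu_t$, the $Z_t(v)$ remain independent given $X_{t-1}$, and $X_{t-1}$ has density proportional to

$$\pi_{t-1}(x)\prod_v\int e^{\phi_v(z)+\ell_v(z,x)}\,dz .$$

The negative Hessian of $\log\pi_{t-1}$ is $(1+\sigma^{-2})I$ minus a tilted covariance matrix of $Z_{t-1}$. The logarithm of each integral has second derivatives bounded independently of $\phi_v$. So the negative Hessian of the whole log density differs from $\sigma^{-2}I$ by a matrix dominated entrywise by a constant symmetric matrix $J$, with $\|J\|_*\le C$.

Let $P_s$ be the Langevin semigroup of this density. We use the representation $\operatorname{Cov}(F,F')=\int_0^\infty E\langle\nabla F,\nabla P_sF'\rangle\,ds$ (see [13]). The Jacobian of the Langevin flow is dominated entrywise by $e^{-s/\sigma^2}e^{sJ}$, so

$$|\operatorname{Cov}(F,F')|\le\sum_{u,v}\|\partial_uF\|_\infty\big[(\sigma^{-2}I-J)^{-1}\big]_{uv}\|\partial_vF'\|_\infty .$$

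Apply this to the conditional means of $\psi(Z_t(u))$ and $\psi'(Z_t(v))$ given $X_{t-1}$, which have bounded derivatives and finite range. The conditional covariances contribute only on the diagonal. Hence we may take $\|A_t\|_*\le1+C\sigma^2\le2$, and Theorem 5 applies.

## 5 Conclusion

Under (A0) and (A1), the exponential dependence on the volume of the window is a defect of importance sampling and can be removed. Matching $O(\log(1/\varepsilon))$ orders of moments gives an ensemble size that is almost polynomial in $1/\varepsilon$ and independent of $p$. The remaining $\log\log$ factor in the exponent is unavoidable for $d\ge2$.

Several questions remain. The constants in the exponents do not match, and we make no claim about ensembles of operational size. Our errors are averaged over the observations, and we have not verified the assumptions for the Lorenz 96 system. The lower bounds use interactions of growing order and black-box access, so they do not exclude polynomial sizes for finite range or explicitly known dynamics. It would also be useful to have a polynomial time version of Theorem 5 that allows incomplete observations.

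## A Proofs

### A.1 Two lemmas

Put $K_1=KB^2\sum_{k\ge0}(2k+1)^de^{-\beta k}$. Any matrix with entries bounded by $KB^2e^{-\beta|u-v|}$ has row and column sums at most $K_1$ in absolute value, and hence operator norm at most $K_1$. By (A1), this applies to the covariance matrix of $H$ under every tilt.

The first lemma says that a perturbation of the law of $\xi$ with small low order moments is almost invisible in $Y(N)$.

**Lemma 6.** *Under (A0) and (A1), for every bounded measurable $\chi$ and every integer $S\ge1$,*

$$E\big(E[\chi(\xi)\mid Y(N)]\big)^2\le C(24V)^{S/2}\max_{|\alpha|\le S}\big(E[\chi(\xi)\xi^\alpha]\big)^2+Ce^{-cS}E\chi(\xi)^2 .$$

*The constants do not depend on $V$ or $S$.*

*Proof.* Let $\eta_s=sH+W_s$. We may take $\xi=\eta_2/2$ and $Y(N)=\eta_1$. For $0<s<2$ put

$$w_s(y)=E[\chi(\xi)\mid\eta_s=y],\qquad F(s)=Ew_s(\eta_s)^2\le E\chi^2 .$$

We must bound $F(1)$, and may assume it is positive. Gaussian convolution is injective, so then $F>0$ on $(0,2)$.

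*Step 1: comparison of noise levels.* This step follows [15]. Let $m_s$ and $\Sigma_s=\nabla m_s$ be the conditional mean and covariance of $H$ given $\eta_s$. Then $0\preceq\Sigma_s\preceq K_1I$, and the density $\rho_s$ of $\eta_s$ satisfies $-\nabla^2\log\rho_s=I/s-\Sigma_s$. Since $H$ and $\chi$ are bounded, all spatial derivatives of $w_s$ and $m_s$ are bounded, locally uniformly in $s\in(0,2)$. This justifies the differentiations and integrations by parts below.

By (8), $(\partial_s+\frac12\Delta+m_s\cdot\nabla)w=0$. The same operator applied to $\nabla w$ gives $-\Sigma_s\nabla w$. Itô's formula yields

$$F'=E|\nabla w|^2,\qquad F''=E\|\nabla^2w\|_{HS}^2-2E\langle\nabla w,\Sigma_s\nabla w\rangle .$$

Let $\mathcal L=\Delta+\nabla\log\rho_s\cdot\nabla$. Integration by parts gives $F'=-E[w\mathcal Lw]$ and Bochner's identity

$$E(\mathcal Lw)^2=E\|\nabla^2w\|_{HS}^2+F'/s-E\langle\nabla w,\Sigma_s\nabla w\rangle .$$

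By Cauchy–Schwarz, $E(\mathcal Lw)^2\ge(F')^2/F$. Therefore

$$F''\ge(F')^2/F-(1/s+K_1)F'.$$

Equivalently, with $Q(s)=sF'(s)/F(s)$, the function $e^{K_1s}Q(s)$ is nondecreasing.

If $Q(1)\le e^{-K_1}S/4$, then $Q\le S/4$ on $(0,1]$. Otherwise $Q\ge e^{-2K_1}S/4$ on $[1,2)$. Integrating $(\log F)'=Q/s$ in each case gives, for all $\tau\in(0,1]$,

$$F(1)\le\tau^{-S/4}F(\tau)+e^{-cS}E\chi^2 .\tag{9}$$

*Step 2: large noise.* Take $\tau=(24V)^{-2}$ and $\theta=\tau/(1-\tau/2)\le2\tau$. By the Brownian bridge formula, a multiple of $\eta_\tau$ equals $\sqrt\theta\,\xi$ plus an independent standard normal vector. Let

$$D_\chi(z)=E\big[\chi(\xi)e^{\sqrt\theta\,\xi\cdot z-\theta|\xi|^2/2}\big]=\sum_\alpha\frac{\theta^{|\alpha|/2}}{\alpha!}E[\chi\xi^\alpha]\,\mathrm{He}_\alpha(z),$$

where the $\mathrm{He}_\alpha$ are the Hermite polynomials. With norms taken under the standard normal law,

$$F(\tau)=\|D_\chi^2/D_1\|_1\le\|D_\chi\|_4^2\,\|1/D_1\|_2 .$$

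Jensen's inequality gives $\|1/D_1\|_2^2\le\exp(3\theta E|\xi|^2)\le C$. Gaussian hypercontractivity gives

$$\|D_\chi\|_4^2\le\sum_\alpha\frac{(3\theta)^{|\alpha|}}{\alpha!}\big(E[\chi\xi^\alpha]\big)^2 .$$

Let $\delta^2$ be the maximum in the statement. The terms with $|\alpha|\le S$ sum to at most $e^{3\theta V}\delta^2\le C\delta^2$. By Cauchy–Schwarz the others sum to at most

$$E\chi^2\sum_{k>S}\frac{(3\theta)^k}{k!}E|\xi|^{2k}\le(12\theta V)^S\,Ee^{|\xi|^2/(4V)}\,E\chi^2\le C\tau^{S/2}E\chi^2 .$$

Here we used $12\theta V\le\sqrt\tau$, and the fact that $|\xi|^2$ is at most $2B^2V$ plus a chi-square variable with $V$ degrees of freedom. Substituting in (9) proves the lemma. ∎

From now on the parameters are those of Section 3.2, so $V\le(2r+1)^d$ is polynomial in $L$. Terms $o(L)$ refer to $L\to\infty$ with $C_0$ fixed.

**Lemma 7.** *Assume (A0) and (A1), and let $\varepsilon$ be small enough. With probability at least $1-e^L/n$, both $q(\xi)/\rho(\xi)$ and $q(\xi\mid y)/\rho(\xi\mid y)$ lie in $[1/2,2]$ for all $\xi,y\in\mathcal B$.*

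*Proof.* Up to multipliers that do not involve the law of $H$, the factor for $v$ in (4) or (5) has the form

$$\frac{E\exp(\phi_v^1+\sum_{u\ne v}\phi_u)}{E\exp(\phi_v^0+\sum_{u\ne v}\phi_u)}.$$

Each function at site $u$ equals $\kappa_uH_u-\kappa_u'H_u^2$ for some $|\kappa_u|\le2R$ and $\kappa_u'\in\{0,\frac12,1\}$. In particular it is bounded by $CR$.

*Dropping distant sites.* Interpolate linearly between $\phi_v^0$ and $\phi_v^1$ with one parameter. Multiply the $\phi_u$ with $|u-v|>r_0$ by a second parameter. The mixed derivative of the logarithm of the expectation is $\sum_{|u-v|>r_0}\operatorname{Cov}(\phi_v^1-\phi_v^0,\phi_u)$, computed under a tilt. By (A1), dropping these sites changes the logarithm of the factor by at most

$$CR^2e^{-\beta r_0/2}\le\frac1{8V}.\tag{10}$$

*Replacing expectations by averages.* Let $V_0=(2r_0+1)^d$ and

$$\Xi_v(\kappa,\kappa')=\log E\exp\sum_{u\in N,\ |u-v|\le r_0}(\kappa_uH_u-\kappa_u'H_u^2).$$

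The sum is at most $CRV_0=o(L)$ in absolute value. For any law of $H$ on $[-B,B]^N$, the function $\Xi_v$ is $B$-Lipschitz in $\kappa$ for the $\ell_1$ norm. Choose an $\ell_1$ net of radius $1/(64BV)$ for $\kappa$. The resulting set $\mathcal T$ of triples $(v,\kappa,\kappa')$ has $e^{o(L)}$ elements. If the functions $\Xi$ of two laws differ by at most $1/(32V)$ on $\mathcal T$, they differ by at most $1/(16V)$ everywhere.

By Chebyshev's inequality and a union bound, the true and empirical laws are this close on $\mathcal T$, except with probability $e^{o(L)}/n$. Together with (10), each of the $V$ factors is then correct within $1/(4V)$ on the logarithmic scale. Since $e^{1/4}<2$, the lemma follows. ∎

### A.2 Proof of Theorem 1

Condition on the members used for the pilots, and suppose the event of Lemma 7 holds. Let $\rho_\psi(\xi)=E[\psi(X(j))\mid\xi]\,\rho(\xi)$, so that $|\rho_\psi|\le\rho$. Define

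$$a=\int\Phi\rho_\psi,\qquad G=\int\Phi\Phi^Tq,\qquad b(y)=\int\Phi(\xi)\gamma(y-\xi)q(\xi)\,d\xi .$$

Put $\vartheta=(G+\lambda I)^{-1}a$ and $P=\Phi^T\vartheta$. The function $P$ vanishes outside $\mathcal B$, and $|\rho_\psi|\le2q$ on $\mathcal B$. Hence

$$\int P^2q+\lambda|\vartheta|^2=\int P\rho_\psi\le2\Big(\int P^2q\Big)^{1/2}.$$

It follows that $\int P^2q\le4$ and $\lambda|\vartheta|^2\le1$.

We apply Lemma 6 to the bounded function $\chi=(\rho_\psi-Pq)/\rho$. Since $q\le2\rho$ on $\mathcal B$, we have $E\chi^2\le18$. Since $a-G\vartheta=\lambda\vartheta$, for $|\alpha|\le S$ we have

$$E[\chi\xi^\alpha]=R^{|\alpha|}\lambda\vartheta_\alpha+\int_{\mathcal B^c}\xi^\alpha\rho_\psi .$$

The first term is at most $R^S\sqrt\lambda$ in absolute value. For small $\varepsilon$ the second is at most

$$\sum_{v\in N}E\big[|\xi_v|^S;\,|\xi_v|>R\big]\le V(CS)^{S/2}e^{-cR^2}\le e^{-c'L^{4/3}}.$$

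Moreover, $E[\chi\mid Y(N)=y]=E[\psi(X(j))\mid Y(N)=y]-T_\psi(y)$, where

$$T_\psi(y)=a^T(G+\lambda I)^{-1}b(y)/\rho_Y(y).$$

Lemma 6 therefore gives

$$\big\|E[\psi(X(j))\mid Y(N)]-T_\psi\big\|_{L^2}\le C(24V)^{S/4}\big(R^Sn^{-1/16}+e^{-c'L^{4/3}}\big)+Ce^{-cS}.\tag{11}$$

Next we bound the Monte Carlo error. Let $\hat a=n^{-1}\sum_{i\le n}\psi(x^{(i)}(j))\Phi(\xi^{(i)})$, and define $\hat T_\psi$ like $T_\psi$ with $\hat a,\hat G,\hat b$ in place of $a,G,b$. The algorithm returns the truncation of $\hat T_\psi/\hat T_1$, since the unknown $\rho_Y(y)$ cancels. For $\xi,y\in\mathcal B$,

$$\frac{\gamma(y-\xi)q(\xi)}{q(\xi\mid y)}\le4\,\frac{\gamma(y-\xi)\rho(\xi)}{\rho(\xi\mid y)}=4\rho_Y(y).$$

Thus for $y\in\mathcal B$, every entry of $\hat a$, $\hat G$ and $\hat b/\rho_Y(y)$ is an unbiased average of $n$ independent terms bounded by $4$. Both regularized inverses have norm at most $1/\lambda$, and their difference has norm at most $\lambda^{-2}\|\hat G-G\|$. Hence, given any $y\in\mathcal B$,

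$$\|\hat T_\psi-T_\psi\|_{L^2}\le CM^2\lambda^{-2}n^{-1/2}=CM^2n^{-1/4}.\tag{12}$$

For $|z|\le1$, the truncated ratio differs from $z$ by at most $4(|\hat T_\psi-z|+|\hat T_1-1|)$. To see this, treat the cases $|\hat T_1-1|\le1/2$ and $|\hat T_1-1|>1/2$ separately. Apply (11) and (12) to $\psi$ and to the constant $1$. The RMSE is then at most a constant times the sum of the right sides of (2), (11) and (12), plus

$$2\big(e^L/n+P(Y(N)\notin\mathcal B)\big)^{1/2}.$$

The last probability is at most $2Ve^{-(R-B)^2/2}$.

Choose $C_0$ so that $e^{-\beta r/2}$ and $e^{-cS}$ are at most $\varepsilon^2$. Then $(24V)^{S/4}$, $R^S$ and $M$ are all $\exp(O(L\log L))$. For large $C_1$, every remaining term is $O(\varepsilon^2)$ under (6). Taking $\varepsilon_0$ small gives RMSE at most $\varepsilon$.

Sampling and evaluating the pilots takes $O(n^2V^2)$ operations. The features and the linear algebra take $O(nM^2+M^3)$. Both are $O(n^3)$. ∎

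### A.3 Proof of Theorem 2

For use in Theorem 5, we allow in part (a) any observation noise variance $\varsigma^2\in[1,2]$.

Let $\varphi$ be a function of the sites other than $j$, with $|\varphi|\le1$. For $\delta\le1/2$ put

$$\mu_\varphi(x)=2^{-p}\big(1+\delta x(j)\varphi(x)\big),\qquad x\in\{-1,1\}^\Lambda .$$

Any tilt of $\mu_\varphi$ has density within $4\delta$ of one with respect to a product measure. Covariances between distinct sites are therefore at most $12\delta$. So (A1) holds whenever

$$12\delta\le e^{-\beta\operatorname{diam}\Lambda}.\tag{13}$$

Let $\tau_u=\tanh(Y(u)/\varsigma^2)$, and let $\bar\varphi$ be the posterior mean of $\varphi$ under the uniform prior. Under $\mu_\varphi$ the target is

$$m=\frac{\tau_j+\delta\bar\varphi}{1+\tau_j\delta\bar\varphi}.$$

Write $E_0$ for expectation when $Y$ is generated from the uniform prior, while the ensemble is still drawn from $\mu_\varphi$. The true density of $Y$ is at least half its density under $E_0$.

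The map $z\mapsto(\tau_j+z)/(1+\tau_jz)$ is a bijection of $[-1,1]$ with derivative at least $(1-\tau_j^2)/4$. Any estimate $\hat m$ may be assumed to lie in $[-1,1]$. Let $\delta\hat\varphi$ be its preimage. Then

$$E(\hat m-m)^2\ge\frac{\delta^2}{32}\,E_0\big[(1-\tau_j^2)^2(\hat\varphi-\bar\varphi)^2\big].\tag{14}$$

Under $E_0$ the $\tau_u$ are independent and symmetric. Comparison with the best linear predictor gives $\omega:=E_0\tau_u^2\ge1/(1+\varsigma^2)\ge1/3$.

*Part (a).* Take $\Lambda=\{0,\dots,\lfloor L/(4\beta)\rfloor\}^d$, any $j\in\Lambda$, $\delta=\sqrt\varepsilon$ and $k=\lfloor L/2\rfloor$. Then (13) holds for small $\varepsilon$. The number of $k$-element subsets $I\subset\Lambda\setminus\{j\}$ is

$$M'=\binom{p-1}{k}\ge(cL)^k\ge2\exp(\tfrac13L\log L)\ge2n .$$

Let $A=(A_I)$ be a standard normal vector, and take

$$\varphi(x)=\sin\Big((M')^{-1/2}\sum_IA_Ix_I\Big),\qquad x_I=\prod_{u\in I}x(u).$$

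For fixed $x$ the argument of the sine is standard normal. Gaussian integration by parts gives

$$E_A[A_I\bar\varphi]=(eM')^{-1/2}\prod_{u\in I}\tau_u=:\mathbf v_I,\qquad E_0\,\mathbf v\mathbf v^T=\frac{\omega^k}{eM'}\,\mathrm{Id}.$$

The ensemble coordinates away from $j$ are uniform and independent of $A$. Generate each $x^{(i)}(j)$ from $\varphi(x^{(i)})$ and an independent uniform variable. Condition on the coordinates away from $j$, these uniform variables, $Y$, and any randomization of the estimate. Then $\hat\varphi$ depends on $A$ only through $\Pi A$, where $\Pi$ projects onto the span of the $n$ vectors $(x^{(i)}_I)_I$. So $\hat\varphi$ is uncorrelated with $(\mathrm{Id}-\Pi)A$, and Bessel's inequality gives

$$E_A(\hat\varphi-\bar\varphi)^2\ge|(\mathrm{Id}-\Pi)\mathbf v|^2 .$$

Under $E_0$, the quantities $\Pi$, $\mathbf v$ and $\tau_j$ are independent. By (14), the mean squared error averaged over $A$ is at least

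$$c\,\delta^2\omega^k(1-n/M')\ge c\,\varepsilon\,3^{-L/2}\ge\varepsilon^{8/5}$$

for small $\varepsilon$. Some value of $A$ therefore gives RMSE at least $\varepsilon^{4/5}$.

*Part (b).* Here $\varsigma=1$. First take $\Lambda=\{j,u\}$ with $|u-j|=r+1$, $\varphi(x)=x(u)$ and $\delta=e^{-\beta(r+1)}/12$. The estimate (3) does not use $Y(u)$, while $\bar\varphi=\tau_u$. By (14) its RMSE is at least $c\delta$. Hence $r+1\ge(L-C)/\beta$.

Next take $\Lambda=\{0,\dots,r\}^d$ and $\mu$ uniform. Every window is all of $\Lambda$, so the vector $\hat m$ of estimates is a convex combination of the members. The sub-Gaussian maximal inequality gives

$$E\langle\hat m,Y\rangle\le E\max_i\langle x^{(i)},Y\rangle\le\sqrt{2\log n}\;E|Y|\le2\sqrt{p\log n}.$$

The true posterior mean $m$ satisfies $E\langle m,Y\rangle=E\langle X,Y\rangle=p$, and $E|Y|^2=2p$. If $\log n\le p/16$, Cauchy–Schwarz gives $E|\hat m-m|^2\ge p/8$. By symmetry every site then has mean squared error at least $1/8$. Thus $\log n>(r+1)^d/16\ge cL^d$. ∎

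### A.4 Proof of Theorem 5

For two laws $\mu,\nu$ of a bounded vector, Girsanov's theorem applied to (8) gives the identity [22]

$$\int_0^1E_\mu|m_s^\mu(\eta_s)-m_s^\nu(\eta_s)|^2ds=2\,\mathrm{KL}\big(\mu*\mathcal N(0,I)\,\big\|\,\nu*\mathcal N(0,I)\big)\le\mathcal W_2^2(\mu,\nu).\tag{15}$$

The inequality follows from the joint convexity of relative entropy.

*The lists.* Fix $N=N(j,r)$ and take $H=Z(N)$ in Appendix A.1. To each law on $[-B,B]^N$ satisfying (A1), attach a label with two parts:

- the values of $\Xi$ on $\mathcal T$, rounded down to multiples of $1/(32V)$;
- the entries of $E\Phi(\xi)$, rounded down to multiples of $\delta_1=(eR)^{-S}(24V)^{-S/4}$.

Let $\mathcal D_j$ contain one law for each label that occurs. Then

$$\log|\mathcal D_j|\le e^{o(L)}+M\log(3/\delta_1)=\exp(O(L\log L)).$$

Suppose $\mu$ and $\nu$ have the same label. The proof of Lemma 7, with (10) applied to both laws, shows that $|\log(\rho^\nu/\rho^\mu)|\le3/8$ on $\mathcal B$. Thus $\chi=\mathbf 1_{\mathcal B}(1-\rho^\nu/\rho^\mu)$ satisfies $|\chi|\le1$, and $|E_\mu[\chi\xi^\alpha]|\le R^S\delta_1$ for $|\alpha|\le S$. Lemma 6 and the Gaussian tail bound for $\mathcal B^c$ give

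$$\int|\rho_Y^\mu-\rho_Y^\nu|\le Ce^{-cS},$$

where $\rho_Y$ denotes the density of $\eta_1$. Also $|\log(\rho_Y^\mu/\rho_Y^\nu)(y)|\le2B|y|_1+B^2V$. The relative entropy is at most $\int(\rho_Y^\mu-\rho_Y^\nu)\log(\rho_Y^\mu/\rho_Y^\nu)$, which by Cauchy–Schwarz is at most $CVe^{-cS/2}$.

Now let $\mu$ be a law on $[-B,B]^\Lambda$ satisfying (A1). For each $j$, take the member of $\mathcal D_j$ with the same label as the marginal of $\mu$. Assemble the $j$th coordinates of their conditional means into a field $m^*$. The proof of (2) applies to the observation $\eta_s$ for every $s\le1$. Together with (15) it gives, for large $C_0$ and small $\varepsilon$,

$$\|m^*-m^\mu\|_\mu\le\sqrt p\,\varepsilon,\qquad\text{where }\ \|F\|_\mu^2:=\int_{s_0}^1E_\mu|F_s(\eta_s)|^2ds .\tag{16}$$

Each entry of the Jacobian of $m^\mu$, $m^*$ or $\hat m$ is either zero or a covariance under a tilt of a law satisfying (A1). All three fields are therefore $K_1$-Lipschitz, even though different rows may come from different laws.

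*One cycle.* Condition on $Y_1^{t-1}$ and on the fields fitted before time $t$. The $z^{(i)}$ are then i.i.d. with some law $\tilde\mu$, which need not satisfy (A1). Write $\mu=\mu_t$, $m=m^\mu$ and $\tilde m=m^{\tilde\mu}$. By (A2),

$$D:=\mathcal W_2(\mu,\tilde\mu)\le\Gamma\,\mathcal W_2(\pi_{t-1},\hat\pi_{t-1}).$$

By (15), $\|m-\tilde m\|_{\tilde\mu}\le D$. An optimal coupling shows that every $2K_1$-Lipschitz field $F$ satisfies $\big|\|F\|_\mu-\|F\|_{\tilde\mu}\big|\le2K_1D$. With (16) we obtain

$$\|m^*-\tilde m\|_{\tilde\mu}\le\sqrt p\,\varepsilon+(2K_1+1)D,\qquad \|\hat m-m\|_\mu\le\|\hat m-\tilde m\|_{\tilde\mu}+(2K_1+1)D .$$

The losses in step 2 lie in $[0,4B^2]$. By Hoeffding's maximal inequality, the expected excess risk at each site is at most $C\sqrt{\log(2|\mathcal D_j|)/n}$, which is at most $\varepsilon^2$ for large $C_1$. The regression function of the simulated data is $\tilde m$. Summing over sites therefore gives

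$$E\|\hat m-\tilde m\|_{\tilde\mu}^2\le\|m^*-\tilde m\|_{\tilde\mu}^2+p\varepsilon^2 .$$

Combining the last three inequalities,

$$\big(E\|\hat m-m\|_\mu^2\big)^{1/2}\le2\sqrt p\,\varepsilon+(4K_1+2)D .\tag{17}$$

Solve (8) from $s_0Y_t$ with the drifts $m$ and $\hat m$, using the same Brownian motion. Call the solutions $\eta$ and $\hat\eta$. Gronwall's inequality gives

$$|\hat\eta_1-\eta_1|\le e^{K_1}\int_{s_0}^1|\hat m_s(\eta_s)-m_s(\eta_s)|\,ds .$$

Given the past, $Y_t$ is independent of $\hat m$. After averaging over $Y_t$, the process $\eta$ has the law used in $\|\cdot\|_\mu$. Let $\mathcal E_t^2=p^{-1}E\,\mathcal W_2^2(\hat\pi_t,\pi_t)$. Since $1-s_0\le\sigma^2$, Cauchy–Schwarz and (17) give

$$\mathcal E_t\le C_2\sigma(\Gamma\mathcal E_{t-1}+\varepsilon),\qquad C_2=e^{K_1}(4K_1+2).$$

If $\sigma\le1/(2C_2\Gamma)$, then $\mathcal E_t\le(\mathcal E_{t-1}+\varepsilon)/2$. Since $\mathcal E_0=0$, we get $\mathcal E_t\le\varepsilon$ for all $t$.

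*The lower bound.* Let $f_1$ ignore its input and return a draw from a law $\mu_\varphi$ of Appendix A.3, part (a). Let the later $Z_t$ be independent and uniform. Then (A2) and (A3) hold, the noise variance is $\varsigma^2=1+\sigma^2\le2$, and

$$E[X_1\mid Y_1]=\frac{\sigma^2E[Z_1\mid Y_1]+Y_1}{1+\sigma^2}.$$

The means of two laws differ by at most their $\mathcal W_2$ distance. A filter with $\mathcal E_1\le\varepsilon$ would thus estimate $E[Z_1(j)\mid Y_1]$ with RMSE at most $2\sigma^{-2}\sqrt p\,\varepsilon$. Since $p=O(L^d)$, this is less than $\varepsilon^{4/5}$ for small $\varepsilon$, contradicting the bound of Theorem 2(a). ∎
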